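# Enhanced Fritz John Conditions with Prescribed Constraint Violation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite-dimensional problems with Lipschitz objective and constraint functions and a closed abstract set constraint. The enhanced Fritz John condition provides a multiplier and one sequence of points of lower cost which violate the constraints according to the signs of the multiplier. We show that the amounts of violation can be prescribed. With limiting subdifferentials and the limiting normal cone, there is a multiplier whose attainable violations have positive upper density at the origin. With Clarke subdifferentials and the Campa–Degiovanni normal cone, there is a multiplier for which *every* small violation of the right signs is attained exactly at lower cost. The latter cone is Clarke's when the abstract set is an L-retract, for instance a convex set. Examples show that neither the subdifferentials nor the cone can be replaced by the limiting ones in the second result. We also obtain a constraint qualification which implies a local error bound when the abstract set is an L-retract.

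**Keywords** enhanced Fritz John condition · complementarity violation · constraint qualification · error bound · nonsmooth analysis

**Mathematics Subject Classification** 90C46 · 90C30 · 49J52

## 1 Introduction

This paper is concerned with the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\mathcal C:=\{x\in\mathcal X: h(x)=0,\ g(x)\le 0\},$$

where $\mathcal X\subset\mathbb R^m$ is closed and $f$, $h=(h_1,\dots,h_p)$, $g=(g_1,\dots,g_q)$ are Lipschitz near a feasible point $x^*$.

Hestenes [14], Bertsekas [6], and Bertsekas and Ozdaglar [7] showed, for smooth data, that complementary slackness in the Fritz John condition can be replaced by a sequential property. Bector, Chandra and Dutta [3] gave a version with Clarke subdifferentials. Ye and Zhang [21, Theorem 1] proved that at a local minimum $x^*$ there is a nonzero $(\mu_0,\lambda,\mu)\in\mathbb R_+\times\mathbb R^p\times\mathbb R^q_+$ such that

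$$0\in\mu_0\partial f(x^*)+\sum_{i=1}^p\partial(\lambda_ih_i)(x^*)+\sum_{j=1}^q\mu_j\partial g_j(x^*)+\mathcal N_{\mathcal X}(x^*),\tag{1.1}$$

with limiting subdifferentials and normals, and such that the *complementarity violation condition* (CV) holds. This means that if $(\lambda,\mu)\ne0$, then some sequence $x^k\to x^*$ in $\mathcal X$ satisfies

$$f(x^k)<f(x^*),\qquad \lambda_ih_i(x^k)>0\ \text{ if }\lambda_i\ne0,\qquad g_j(x^k)>0\ \text{ if }\mu_j>0.\tag{1.2}$$

Their statement also requires the functions involved to be proximal subdifferentiable at $x^k$. That clause fails in general (Example 1), and we compare our results with the theorem without it. Excluding nonzero multipliers with $\mu_0=0$ that satisfy the sign conditions in (1.2) is the constraint qualification called *quasinormality*.

The theory has since been developed in several directions. Guo, Ye and Zhang [13] treated geometric constraints in Banach spaces and derived error bounds from quasinormality without regularity assumptions. Directional versions are due to Bai, Ye and Zhang [2], Benko, Červinka and Hoheisel [5], and Mao and Ye [16]. Andreani, Schuverdt and Secchin [1] showed that every Karush–Kuhn–Tucker (KKT) point of a standard smooth program has an enhanced multiplier, and Luo [15] considered tangential subdifferentials. For convex programs, Bertsekas, Ozdaglar and Tseng [8] related the sequence to the best rate of cost improvement. In these works the violation condition concerns one sequence, and the amounts of violation cannot be prescribed.

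We ask which violations can actually be traded for a lower cost. If the data are smooth, $\mathcal X=\mathbb R^m$ and a KKT multiplier exists, one may choose it so that the gradients on its support are linearly independent. The inverse function theorem then shows that all small violations of the right signs are attained. This argument is unavailable for degenerate or nonsmooth problems.

We give two answers, neither of which needs a constraint qualification. Theorem 1 keeps the hypotheses of [21] and the inclusion (1.1), and replaces the sequence by a set of violations of positive upper density. Theorem 2, our main result, gives a single multiplier for which the whole orthant of violations is attained near the origin. It uses Clarke subdifferentials and a convex normal cone, and Examples 2 and 3 show that it is false with the limiting objects. If the limiting subdifferentials and normal cone at $x^*$ are convex and $\mathcal X$ is an L-retract, its inclusion is exactly (1.1).

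The proof of Theorem 2 is topological. It uses deformations of the kind employed in nonsmooth critical point theory [9], and the iterated Mayer–Vietoris argument known from topological Helly theorems [11, 17]. The additional ingredient is Lemma 3, which converts a nonzero cohomology class into the covering of a cube.

Section 2 collects the tools. Section 3 contains the two Fritz John theorems and the examples. Section 4 introduces the associated constraint qualification, and Section 5 derives an error bound from it.

## 2 Preliminaries

We write $\mathbb B(x,\epsilon)$ for a closed ball, $\mathbb B$ for the closed unit ball and $a^+=\max\{a,0\}$. All data are Lipschitz with constant $L\ge1$ on $\mathbb B(x^*,\rho_0)$, and we work inside this ball. The symbols $\partial$ and $\mathcal N_{\mathcal X}$ denote the limiting subdifferential and normal cone. The symbols $\partial^c$, $\mathcal T^c_{\mathcal X}$, $\mathcal N^c_{\mathcal X}$ and $\psi^\circ$ denote Clarke's subdifferential, cones and directional derivative; see [10, 18, 19].

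It is convenient to split the equalities. Put $n=2p+q$ and

$$\varphi=(\varphi_1,\dots,\varphi_n):=(h,-h,g).$$

We call $\{i,p+i\}$, $i\le p$, an *opposite pair*. For $S\subset\{1,\dots,n\}$ let $\varphi_S=(\varphi_l)_{l\in S}$ and

$$A_S:=\{x\in\mathcal X:\varphi_S(x)\le0\}.$$

Thus $A_\emptyset=\mathcal X$ and $A_{\{1,\dots,n\}}=\mathcal C$. The *signed support* of $(\lambda,\mu)$ is

$$S(\lambda,\mu):=\{i:\lambda_i>0\}\cup\{p+i:\lambda_i<0\}\cup\{2p+j:\mu_j>0\}.$$

If $S$ contains no opposite pair, then nonnegative numbers $\nu_l$ $(l\in S)$ define a vector $(\lambda,\mu)$ with signed support $\{l:\nu_l>0\}$ and $\langle\lambda,h\rangle+\langle\mu,g\rangle=\sum_{l\in S}\nu_l\varphi_l$. We use this correspondence without comment.

The set of violations attainable at lower cost is

$$V_S(\epsilon,c):=\{\varphi_S(x): x\in\mathcal X\cap\mathbb B(x^*,\epsilon),\ f(x)\le f(x^*)-c\|x-x^*\|\}.$$

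It is compact and increases with $\epsilon$. By convention $\mathbb R^\emptyset$ is a single point of volume one. A *cube* is a set $[0,\delta]^S$ with $\delta>0$.

**Proposition 1** ([10, 18, 19]) *Let $\psi,\psi_0,\dots,\psi_s$ be Lipschitz near $x\in\mathcal X$.*

(i) *If $x$ locally minimizes $\psi_0$ over $\{y\in\mathcal X:\psi_l(y)\le0,\ l=1,\dots,s\}$, there are $\nu_0,\dots,\nu_s\ge0$, not all zero, with $\nu_l\psi_l(x)=0$ for $l\ge1$ and $0\in\sum_{l=0}^s\nu_l\partial\psi_l(x)+\mathcal N_{\mathcal X}(x)$.*

(ii) *The maps $\partial\psi$ and $\mathcal N_{\mathcal X}$ have locally closed graphs, $\partial\psi$ is locally bounded, and $\partial(\psi+c\|\cdot-x^*\|)(x)\subset\partial\psi(x)+c\mathbb B$ for $c\ge0$.*

(iii) *The function $\psi^\circ(x;\cdot)$ is the support function of $\partial^c\psi(x)$, and $\mathcal N^c_{\mathcal X}(x)$ is the polar of $\mathcal T^c_{\mathcal X}(x)$. Moreover $d\in\mathcal T^c_{\mathcal X}(x)$ if and only if $d_{\mathcal X}(y+td)/t\to0$ as $y\to x$ in $\mathcal X$ and $t\downarrow0$.*

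The following cone is due to Campa and Degiovanni [9]. L-retracts were introduced by Ben-El-Mechaiekh and Kryszewski [4].

**Definition 1** *A vector $d$ belongs to $\widetilde{\mathcal T}_{\mathcal X}(x^*)$ if for every $\eta>0$ there are $\rho>0$ and a continuous map $D:(\mathcal X\cap\mathbb B(x^*,\rho))\times[0,\rho]\to\mathcal X$ with $\|D(x,t)-x-td\|\le\eta t$. The polar of $\widetilde{\mathcal T}_{\mathcal X}(x^*)$ is denoted by $\widetilde{\mathcal N}_{\mathcal X}(x^*)$.*

**Definition 2** *The set $\mathcal X$ is an L-retract near $x^*$ if there are $\kappa>0$ and a continuous map $r$ from a neighborhood of $x^*$ into $\mathcal X$ such that $\|r(y)-y\|\le\kappa\, d_{\mathcal X}(y)$.*

Closed convex sets, prox-regular sets and epi-Lipschitz sets have this property.

**Lemma 1** *The set $\widetilde{\mathcal T}_{\mathcal X}(x^*)$ is a convex cone contained in $\mathcal T^c_{\mathcal X}(x^*)$. If $\mathcal X$ is an L-retract near $x^*$, the two cones coincide, and hence $\widetilde{\mathcal N}_{\mathcal X}(x^*)=\mathcal N^c_{\mathcal X}(x^*)$.*

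*Proof* Nonnegative multiples are handled by rescaling $t$, and sums by the composition $D_2(D_1(x,t),t)$. The inclusion follows from Proposition 1(iii). For the converse, take $D(x,t)=r(x+td)$ and use Proposition 1(iii) again. ■

**Lemma 2** *Let $\Psi$ be a nonempty subfamily of $\{f,\varphi_1,\dots,\varphi_n\}$ such that*

$$0\notin\operatorname{co}\bigcup_{\psi\in\Psi}\partial^c\psi(x^*)+\widetilde{\mathcal N}_{\mathcal X}(x^*).\tag{2.1}$$

*Then there are $\rho>0$, $M\ge1$ and a continuous map $D:(\mathcal X\cap\mathbb B(x^*,\rho))\times[0,\rho]\to\mathcal X$ such that*

$$\|D(x,t)-x\|\le Mt,\qquad\psi(D(x,t))\le\psi(x)-t\quad\forall\psi\in\Psi.\tag{2.2}$$

*Proof* Strictly separate the compact convex hull in (2.1) from $-\widetilde{\mathcal N}_{\mathcal X}(x^*)$. By Lemma 1 and the bipolar theorem, this gives $d\in\operatorname{cl}\widetilde{\mathcal T}_{\mathcal X}(x^*)$ with $\psi^\circ(x^*;d)<0$ for all $\psi\in\Psi$. After perturbing and scaling $d$, we have $d\in\widetilde{\mathcal T}_{\mathcal X}(x^*)$ and $\psi^\circ(x^*;d)<-2$. Hence $\psi(x+td)\le\psi(x)-2t$ for $x$ near $x^*$ and small $t\ge0$. Take $D$ from Definition 1 with $\eta=1/L$, decrease $\rho$ if necessary, and put $M=\|d\|+1$. ■

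Finally, let $\check H^*(Y,Z)$ be the rational Čech cohomology of a compact pair $Z\subset Y\subset\mathbb R^m$. We need only the following standard facts; see [12, Section VIII.6] and [20, Chapter 6].

**Proposition 2** *For closed $E\subset Y$ write $H(E)=\check H^*(E,E\cap Z)$.*

(i) *Homotopic maps of pairs induce the same homomorphism, and $\check H^*(Z,Z)=0$.*

(ii) *$\check H^0(Y,Z)$ is the space of locally constant functions $Y\to\mathbb Q$ vanishing on $Z$.*

(iii) *For closed $F,G\subset Y$ there is a long exact Mayer–Vietoris sequence*

$$\cdots\to H(F)\oplus H(G)\to H(F\cap G)\xrightarrow{\ \Delta\ }H(F\cup G)\to H(F)\oplus H(G)\to\cdots,$$

*which commutes with restriction to smaller $F,G,Y,Z$. In particular $H(F\cup G)=H(F)\oplus H(G)$ if $F\cap G=\emptyset$.*

(iv) *If closed sets $E_k$ decrease to $E$, every class in $H(E)$ is the restriction of a class in some $H(E_k)$.*

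## 3 Enhanced Fritz John conditions with prescribed violation

We begin with the limiting subdifferential. In place of a quadratic penalty we relax each constraint by a prescribed amount.

**Theorem 1** *Let $x^*$ be a local minimum of $(P)$. There are $c>0$ and a finite set $\Lambda$ of nonzero vectors $(\mu_0,\lambda,\mu)\in\mathbb R_+\times\mathbb R^p\times\mathbb R^q_+$ satisfying (1.1) with the following properties.*

(i) *For every $\epsilon\in(0,\rho_0]$ there is $\delta>0$ such that, for every $u\in(0,\delta]^n$, some member of $\Lambda$, with signed support $S$, and some $x\in\mathcal X\cap\mathbb B(x^*,\epsilon)$ satisfy*

$$\varphi_S(x)=u_S,\qquad\varphi(x)\le u,\qquad f(x)\le f(x^*)-c\|x-x^*\|.$$

(ii) *One member of $\Lambda$, with signed support $S$, satisfies*

$$\limsup_{t\downarrow0}\frac{\operatorname{vol}\big(V_S(\epsilon,c)\cap[0,t]^S\big)}{t^{|S|}}\ge3^{-p}2^{-q}\qquad\forall\epsilon\in(0,\rho_0].$$

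*This member satisfies CV. Moreover, $|S|$ is at most the Hausdorff dimension of $\mathcal X\cap\mathbb B(x^*,\epsilon)$ for every $\epsilon$.*

*Proof* Call $S$ *stationary* if there are $\nu_0\ge0$ and $\nu_l\ge0$ $(l\in S)$, not all zero, such that

$$0\in\nu_0(\partial f(x)+c\mathbb B)+\sum_{l\in S}\nu_l\partial\varphi_l(x)+\mathcal N_{\mathcal X}(x)\tag{3.1}$$

holds with $x=x^*$ and $c=0$.

There are $c,\rho>0$ such that any $S$ satisfying (3.1), for some $x\in\mathcal X\cap\mathbb B(x^*,\rho)$ and some nonzero $\nu\ge0$, is stationary. Otherwise one nonstationary $S$ would satisfy (3.1) along sequences $x^k\to x^*$ and $c_k\to0$ with $\|\nu^k\|=1$. The subgradients, and hence the normals, in these inclusions are bounded. Passing to the limit by Proposition 1(ii) gives a contradiction. Decrease $\rho$ so that $x^*$ minimizes $f$ on $\mathcal C\cap\mathbb B(x^*,\rho)$.

For each minimal stationary set $S$ without an opposite pair, fix one corresponding vector $\nu$. Minimality gives $\nu_l>0$ for $l\in S$, so $\nu$ defines a solution of (1.1) with signed support $S$. Let $\Lambda$ consist of these solutions. Then $|\Lambda|\le3^p2^q$.

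For $u\in(0,\infty)^n$ let $x_u$ solve

$$\min\ f(x)+c\|x-x^*\|\quad\text{s.t.}\quad x\in\mathcal X\cap\mathbb B(x^*,\rho),\ \ \varphi(x)\le u.$$

Since $x^*$ is admissible, $f(x_u)+c\|x_u-x^*\|\le f(x^*)$. Every cluster point of $x_u$ as $u\to0$ is feasible and satisfies the same inequality, so it equals $x^*$. Thus there is $\delta=\delta(\epsilon)$ such that $\|x_u-x^*\|\le\min\{\epsilon,\rho/2\}$ for $u\in(0,\delta]^n$.

By Proposition 1(i),(ii), the active set $\{l:\varphi_l(x_u)=u_l\}$ satisfies (3.1) at $x_u$ and is therefore stationary. It contains no opposite pair because $u>0$. Any minimal stationary subset of it proves (i).

For large $k$ put $t_k=\min\{\delta(1/k),1/k\}$. By (i), the set $(0,t_k]^n$ is covered by the cylinders $\{u:u_S\in V_S(1/k,c)\}$, where $S$ runs through the signed supports of $\Lambda$. One of them occupies at least the fraction $1/|\Lambda|$ of its volume. The same $S$ occurs for infinitely many $k$, and the estimate in (ii) follows because $V_S(\epsilon,c)$ increases with $\epsilon$.

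If $S\ne\emptyset$, each $V_S(1/k,c)$ contains a positive vector $\varphi_S(x^k)$. Then $x^k\ne x^*$, and (1.2) follows. The last assertion holds because the Lipschitz map $\varphi_S$ sends $\mathcal X\cap\mathbb B(x^*,\epsilon)$ onto a set of positive volume in $\mathbb R^S$. ■

The next example explains why we have omitted the proximal clause of [21, Theorem 1(iv)].

**Example 1** Let $\mathcal X=\mathbb R\times\{0\}$, $f(x)=-x_1-|x_2|$ and $g(x)=x_1$. The origin is a minimum, and the first coordinate of (1.1) forces $\mu=\mu_0>0$. However, $f$ has no proximal subgradient at any point of $\mathcal X$, so no sequence satisfies that clause.

The clause does hold if the points of $\mathcal X$ at which all the functions are proximal subdifferentiable are dense in $\mathcal X$ near $x^*$. In that case it follows from Theorem 1, since the inequalities (1.2) are strict.

In Theorem 1(i) the multiplier depends on $u$. To remove this dependence we need the following lemma. It is stated for a chain of pairs because Section 5 requires that generality.

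**Lemma 3** *There is an integer $N\ge1$, depending only on $n$, with the following property. Let $(Y_0,Z_0)\subset\dots\subset(Y_N,Z_N)$ be compact pairs in $\mathcal X\cap\mathbb B(x^*,\rho_0)$, and write $H_i(E)=\check H^*(E\cap Y_i,E\cap Z_i)$. If the restriction $H_N(\mathcal C)\to H_0(\mathcal C)$ is nonzero, then there is $S\subset\{1,\dots,n\}$ such that*

(a) *the restriction $H_{i+1}(A_S)\to H_i(A_S)$ is nonzero for some $i$, and*

(b) *$\varphi_S(Y_N)$ contains a cube.*

*Proof* Put $k_0=1$, $k_s=s2^sk_{s-1}$ and $N=k_n$. We intersect all sets with $Y_N$. A class in $H_t(E)$ *vanishes at level* $i\le t$ if its restriction to $H_i(E)$ is zero. A closed set $E$ has *order at most $k$* if $H_{i+k}(E)\to H_i(E)$ is zero whenever $0\le i\le N-k$.

Suppose that every $S$ violates (a) or (b). We prove by induction on $s=|S|$ that $A_S$ has order at most $k_s$. The case $s=n$ contradicts the hypothesis.

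A set violating (a) has order at most one. This covers $S=\emptyset$, which satisfies (b) because $Y_N\ne\emptyset$. Now let $s\ge1$, relabel so that $S=\{1,\dots,s\}$, and put $k=k_{s-1}$. By induction, $A_T$ has order at most $k$ for every proper subset $T$ of $S$. We may assume that $S$ violates (b). Fix $0\le i\le N-k_s$, put $t=i+k_s$, and let $\alpha\in H_t(A_S)$. We must show that $\alpha$ vanishes at level $i$.

*Step 1: unions.* Suppose that $F$ and $G$ have order at most $a$ and that $F\cap G$ has order at most $b$. A class on $F\cup G$, restricted down by $a$ levels, is zero on $F$ and on $G$, so it lies in the image of $\Delta$. It therefore vanishes after $b$ further levels. Thus $F\cup G$ has order at most $a+b$.

By induction on $j$, a union of $j$ closed sets has order at most $2^{j-1}k$ whenever the intersection of each nonempty subfamily has order at most $k$.

*Step 2: enlarging the sets.* By Proposition 2(iv), $\alpha$ extends to a class in $H_t(W)$, where

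$$W=\{y\in Y_N:\varphi_l(y)\le\delta,\ l\in S\}$$

for some $\delta>0$. The compact set $\varphi_S(Y_N)$ does not contain $[0,\delta]^S$, so it omits a point $u\in(0,\delta)^S$. Define

$$\theta(y)=\min_{l\in S}\frac{\varphi_l^+(y)}{u_l},\qquad B_l=\Big\{y\in Y_N:\frac{\varphi_l^+(y)}{u_l}=\theta(y)\Big\}.$$

The closed sets $B_l$ cover $Y_N$, and $A_{\{l\}}\subset B_l$.

On $B:=\bigcap_{l\in S}B_l$ we have $\varphi_S^+(y)=\theta(y)u$. Since $u$ is positive and omitted, $\theta\ne1$ on $B$. Hence $B$ is the disjoint union of the compact sets $B'=B\cap\{\theta<1\}$ and $B''=B\cap\{\theta>1\}$, and $A_S\subset B'\subset W$. Taking the extension of $\alpha$ on $B'$ and zero on $B''$, we obtain a class $\beta\in H_t(B)$ which restricts to $\alpha$.

*Step 3: comparing the two families.* For a family $\mathcal E=(E_1,\dots,E_s)$ of closed sets put

$$U_j(\mathcal E)=(E_1\cup\dots\cup E_j)\cap\bigcap_{l>j}E_l\qquad(1\le j\le s),$$

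$$F_j(\mathcal E)=(E_1\cup\dots\cup E_j)\cap\bigcap_{l>j+1}E_l,\qquad G_j(\mathcal E)=\bigcap_{l>j}E_l\qquad(1\le j<s).$$

Then $F_j\cap G_j=U_j$ and $F_j\cup G_j=U_{j+1}$, so there are connecting maps $\Delta:H_t(U_j)\to H_t(U_{j+1})$.

We use the families $\mathcal A=(A_{\{l\}})$ and $\mathcal B=(B_l)$. Set $\beta_1=\beta$ and $\beta_{j+1}=\Delta\beta_j$. Let $\alpha_j$ be the restriction of $\beta_j$ to $U_j(\mathcal A)$. By naturality, $\alpha_1=\alpha$ and $\alpha_{j+1}=\Delta\alpha_j$. Since $U_s(\mathcal B)=Y_N=A_\emptyset$, the class $\beta_s$ vanishes at level $t-k$, and hence so does $\alpha_s$.

The set $G_j(\mathcal A)$ equals $A_T$ for a set $T\subset S$ with $1\notin T$. The set $F_j(\mathcal A)$ is a union of $j$ sets whose intersections all have the form $A_T$ with $T\subset S$ and $j+1\notin T$. By Step 1, both have order at most $2^sk$.

If $\alpha_{j+1}$ vanishes at level $t'$, exactness shows that the restriction of $\alpha_j$ to level $t'$ comes from $H_{t'}(F_j(\mathcal A))\oplus H_{t'}(G_j(\mathcal A))$. Hence $\alpha_j$ vanishes at level $t'-2^sk$. Applying this for $j=s-1,\dots,1$, we find that $\alpha$ vanishes at level

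$$t-k-(s-1)2^sk\ \ge\ t-k_s=i.\qquad■$$

We can now prove the main result.

**Theorem 2** *Let $x^*$ be a local minimum of $(P)$. Then there are $c>0$ and scalars $\mu_0,\lambda_1,\dots,\lambda_p,\mu_1,\dots,\mu_q$ such that:*

(i) $0\in\mu_0\partial^cf(x^*)+\sum_{i=1}^p\lambda_i\partial^ch_i(x^*)+\sum_{j=1}^q\mu_j\partial^cg_j(x^*)+\widetilde{\mathcal N}_{\mathcal X}(x^*)$.

(ii) *$\mu_j\ge0$ for $j=0,\dots,q$.*

(iii) *The scalars are not all zero.*

(iv) *Let $S=S(\lambda,\mu)$. For every $\epsilon>0$ there is $\delta>0$ such that, for every nonzero $u\in[0,\delta]^S$, some $x\in\mathcal X\cap\mathbb B(x^*,\epsilon)$ satisfies*

$$\varphi_S(x)=u,\qquad f(x)\le f(x^*)-c\|x-x^*\|<f(x^*).$$

*If $\mathcal X$ is an L-retract near $x^*$, the cone in (i) is $\mathcal N^c_{\mathcal X}(x^*)$. If, in addition, $\partial f(x^*)$, $\partial(\pm h_i)(x^*)$, $\partial g_j(x^*)$ and $\mathcal N_{\mathcal X}(x^*)$ are convex, then (i) coincides with (1.1).*

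*Proof* Call $T\subset\{1,\dots,n\}$ *descending* if the family $\{f\}\cup\{\varphi_l:l\in T\}$ satisfies (2.1). For each descending $T$, Lemma 2 provides a map $D_T$. Choose constants $\rho>0$ and $M\ge1$ that serve for all of them, with $\rho$ so small that $x^*$ minimizes $f$ on $\mathcal C\cap\mathbb B(x^*,\rho)$. Put $c=1/M$.

Fix $\epsilon\in(0,\rho]$, let $a=c\epsilon/4$, and define

$$Y=\{x\in\mathcal X\cap\mathbb B(x^*,\epsilon):f(x)+c\|x-x^*\|\le f(x^*)\},$$

$$Z=\{x\in Y:f(x)\le f(x^*)-a\}.$$

Write $H(E)=\check H^*(E\cap Y,E\cap Z)$. Since $\mathcal C\cap Y=\{x^*\}$ and $x^*\notin Z$, Proposition 2(ii) gives $H(\mathcal C)\ne0$.

We claim that $H(A_T)=0$ for every descending $T$. For $x\in A_T\cap Y$ and $\theta\in[0,1]$ put

$$\tau(x)=\min\{a,(f(x)-f(x^*)+2a)^+\},\qquad\Phi_\theta(x)=D_T(x,\theta\tau(x)).$$

If $\tau(x)=0$, then $\Phi_\theta(x)=x$. If $\tau(x)>0$, then

$$c\|x-x^*\|\le f(x^*)-f(x)<2a,$$

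so $\|x-x^*\|<\epsilon/2$, while $\|\Phi_\theta(x)-x\|\le Ma=\epsilon/4$. In both cases $\Phi_\theta(x)\in\mathcal X\cap\mathbb B(x^*,\epsilon)$.

By (2.2) and $cM=1$, none of the functions $f$, $f+c\|\cdot-x^*\|$ and $\varphi_l$ $(l\in T)$ is larger at $\Phi_\theta(x)$ than at $x$. Thus $\Phi_\theta$ is a homotopy of self-maps of the pair $(A_T\cap Y,A_T\cap Z)$, and $\Phi_0$ is the identity. If $x\notin Z$, then $\tau(x)=a$ and

$$f(\Phi_1(x))\le f(x)-a\le f(x^*)-a.$$

Hence $\Phi_1$ takes all its values in $A_T\cap Z$, and the claim follows from Proposition 2(i).

Apply Lemma 3 to the constant chain $(Y_i,Z_i)=(Y,Z)$. It gives a set $S'$ such that $H(A_{S'})\ne0$ and $V_{S'}(\epsilon,c)=\varphi_{S'}(Y)$ contains a cube. By the claim, $S'$ is not descending. There are finitely many index sets, so one set $S'$ occurs for a sequence of values $\epsilon\downarrow0$. By monotonicity, $V_{S'}(\epsilon,c)$ then contains a cube for every $\epsilon\in(0,\rho_0]$. In particular $S'$ contains no opposite pair.

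Since $S'$ is not descending and Clarke subdifferentials are convex, there are $\mu_0\ge0$ and $\nu_l\ge0$ $(l\in S')$, with sum one, such that

$$0\in\mu_0\partial^cf(x^*)+\sum_{l\in S'}\nu_l\partial^c\varphi_l(x^*)+\widetilde{\mathcal N}_{\mathcal X}(x^*).$$

As $\partial^c(-h_i)=-\partial^ch_i$, the corresponding $(\mu_0,\lambda,\mu)$ satisfies (i)–(iii), and its signed support $S$ is contained in $S'$. By projection, each $V_S(\epsilon,c)$ contains a cube. A point $x$ attaining a nonzero $u\ge0$ differs from $x^*$, because $\varphi_S(x^*)\le0$. This proves (iv).

The final assertions follow from Lemma 1 and the fact that the Clarke objects are the closed convex hulls of the limiting ones. ■

Condition (iv) implies CV, and it allows the violations to stand in any ratio. In particular, any nonempty group of constraints with nonzero multipliers can be violated at lower cost while the remaining such constraints hold with equality.

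The condition says nothing about constraints with zero multipliers. It cannot in general be combined with the requirement in [7] that these be violated only to a lower order, as the problem $\min -x$ subject to two copies of $x\le0$ shows.

The next two examples show that neither the cone nor the subdifferentials in (i) can be replaced by the limiting ones. In both, $p=0$, $g(x)=x\in\mathbb R^4$, $x^*=0$ and $\mathbf 1=(1,1,1,1)$.

**Example 2** Let $f(x)=-\langle\mathbf 1,x\rangle$ and

$$\mathcal X=\{x:w(x)=0\},\qquad w(x)=\min\{x_1,x_3\}-\min\{x_2,x_4\}.$$

The origin is a minimum, and the map $r(x)=x-w(x)(1,0,1,0)$ shows that $\mathcal X$ is an L-retract.

Let $\eta$ be a Fréchet normal at $x\in\mathcal X$. Since $\mathcal X$ is invariant under translation along $\mathbf 1$, we have $\langle\mathbf 1,\eta\rangle=0$. If $x_1\ne x_3$, the larger of these coordinates can be moved in both directions, so the corresponding entry of $\eta$ is zero. If $x_1=x_3$, either can be increased, so $\eta_1,\eta_3\le0$. Hence if one of $\eta_1,\eta_3$ is positive, the other is zero. The same holds for $\eta_2,\eta_4$, and these properties pass to $\mathcal N_{\mathcal X}(0)$.

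Condition (1.1) says that $\eta=\mu_0\mathbf 1-\mu\in\mathcal N_{\mathcal X}(0)$. Summing the entries gives $\mu_0>0$. If two entries of $\mu$ were zero, the corresponding entries of $\eta$ would equal $\mu_0$. They would lie in different pairs, the other two entries would vanish, and $\langle\mathbf 1,\eta\rangle=2\mu_0\ne0$.

So every multiplier satisfying (1.1) has at least three positive entries. By symmetry we may assume that $\mu_1,\mu_2,\mu_3>0$. But $x_2\ge\min\{x_1,x_3\}$ on $\mathcal X$, so the first and third constraints cannot be violated without violating the second. Thus (iv) fails for every such multiplier.

**Example 3** Let $\mathcal X=\mathbb R^4$, and let $e_1,\dots,e_4$ be the standard basis. For $i=1,\dots,4$ put

$$w^i=(1,2^i,3^i,4^i),\qquad\Pi_i=\mathbb R_+w^i+\mathbb Re_i,\qquad Q_i=\{x\in\Pi_i:\langle\mathbf 1,x\rangle\ge0\}.$$

The planes spanned by the $\Pi_i$ meet pairwise only at $0$, and the cones $Q_i$ are pointed. Fix a basis $b_1,\dots,b_4$ outside these planes. Enclosing each $Q_i$ in a slightly larger polyhedral cone, we find finite minima $\psi_i=\min_k\langle a_{ik},\cdot\rangle$ such that:

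- $\psi_i>0$ on $Q_i\setminus\{0\}$;
- the cones $\{\psi_i\ge0\}$ meet pairwise only at $0$;
- $\psi_i(\pm b_l)<0$ for all $i,l$.

These conditions are stable under small perturbations, so we may assume that each $a_{ik}$ has four distinct entries. Let

$$f(x)=-\langle\mathbf 1,x\rangle+K\sum_{i=1}^4\psi_i^+(x),$$

with $K$ so large that $f\ge0$ on every $\Pi_i$. The origin is a minimum of $(P)$.

Near any $x\ne0$ we have $f=\min_k\big(-\langle\mathbf 1,\cdot\rangle+K\langle a_{ik},\cdot\rangle^+\big)$ for one $i$. Hence every Fréchet subgradient there has the form $-\mathbf 1+ta_{ik}$ with $t\in[0,K]$. Testing along $\pm b_l$ shows that the only Fréchet subgradient at $0$ is $-\mathbf 1$.

Therefore (1.1) forces $\mu=\mu_0(\mathbf 1-ta_{ik})$ with $\mu_0>0$, and this vector has at most one zero entry. Its support contains all indices other than some $j$. If $x_l=\sigma w^j_l$ for all $l\ne j$ and some $\sigma>0$, then $x\in\Pi_j$ and $f(x)\ge0$. Again (iv) fails for every multiplier satisfying (1.1).

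## 4 Enhanced KKT condition and orthant normality

Theorem 2 shows that only certain abnormal multipliers need to be excluded.

**Definition 3** *A set $S\subset\{1,\dots,n\}$ is free at $x^*$ if $\varphi_S(\mathcal X\cap\mathbb B(x^*,\epsilon))$ contains a cube for every $\epsilon\in(0,\rho_0]$. The point $x^*$ is orthant normal if there is no nonzero $(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q_+$ with free signed support such that*

$$0\in\sum_{i=1}^p\lambda_i\partial^ch_i(x^*)+\sum_{j=1}^q\mu_j\partial^cg_j(x^*)+\widetilde{\mathcal N}_{\mathcal X}(x^*).\tag{4.1}$$

**Corollary 1** *If a local minimum $x^*$ of $(P)$ is orthant normal, then Theorem 2 holds with $\mu_0=1$.*

*Proof* The signed support in Theorem 2 is free. If $\mu_0=0$, then $(\lambda,\mu)$ is a nonzero solution of (4.1), which is excluded. Now divide by $\mu_0$. ■

Subsets of free sets are free, and a free set contains no opposite pair. A set is not free if it contains distinct indices $l,l'$ with $\varphi_l\le\varphi_{l'}$ on $\mathcal X$ near $x^*$. Nor is it free if its size exceeds the Hausdorff dimension of $\mathcal X$ near $x^*$. Solutions of (4.1) with such supports can be ignored.

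A nonempty free support yields a sequence satisfying the sign conditions in (1.2). Hence quasinormality, formulated with the inclusion (4.1), implies orthant normality. In particular, quasinormality with limiting objects (and without the proximal clause) implies orthant normality when $\mathcal X$ is an L-retract near $x^*$ and the sets $\partial(\pm h_i)(x^*)$, $\partial g_j(x^*)$, $\mathcal N_{\mathcal X}(x^*)$ are convex. Without convexity, neither of these two conditions implies the other.

**Example 4** Let $\mathcal X=\mathbb R^2$, $x^*=0$ and

$$g_1(x)=\min\{-x_1,x_2\},\qquad g_2(x)=\max\{x_1,x_2\}.$$

Neither $\partial^cg_1(0)$ nor $\partial^cg_2(0)$ contains $0$, so every nonzero solution of (4.1) has support $\{1,2\}$. This set is not free because $g_1\le g_2$. Thus $0$ is orthant normal.

On the other hand, $(-1,0)\in\partial g_1(0)$ and $(1,0)\in\partial g_2(0)$, and both functions are positive and smooth at $(-2/k,1/k)$. So quasinormality fails, whether it is formulated with limiting or with Clarke subdifferentials.

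For the reverse comparison, take the single equality $h(x)=|x_1|-|x_2|=0$ in $\mathbb R^2$. The origin is quasinormal because $0\notin\partial(\pm h)(0)$. It is not orthant normal because $0\in\partial^ch(0)$ and $\{1\}$ is free.

## 5 A sufficient condition for error bounds

The error bounds in [21, Theorems 4 and 5], [13] and [2, 5] rest on forms of pseudonormality or quasinormality. Lemma 3 gives one under orthant normality, with no regularity assumption on the constraint functions.

**Theorem 3** *Let $x^*\in\mathcal C$ be orthant normal, and let $\mathcal X$ be an L-retract near $x^*$. Then there are $\gamma,\delta>0$ such that*

$$d_{\mathcal C}(z)\le\gamma\big(\|h(z)\|_1+\|g^+(z)\|_1\big)\qquad\forall z\in\mathcal X\cap\mathbb B(x^*,\delta).$$

*Proof* Put $v_T=\max_{l\in T}\varphi_l^+$, with $v_\emptyset=0$, and let $v=v_{\{1,\dots,n\}}$. Let $r$ and $\kappa$ be as in Definition 2.

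*Step 1: retractions onto $A_T$.* Let $T$ be nonempty and free. It contains no opposite pair and all its subsets are free, so orthant normality gives (2.1) for $\Psi=\{\varphi_l:l\in T\}$. Let $D_T$ be given by Lemma 2, with $M$ common to all such $T$, and put $D_\emptyset(x,t)=x$. For $\epsilon>0$ small enough, the map

$$R_T(y)=D_T\big(r(y),v_T(r(y))\big)$$

is defined and continuous on $\mathbb B(x^*,\epsilon)$ for every free $T$. By (2.2), it takes values in $A_T$ and fixes the points of $A_T\cap\mathbb B(x^*,\epsilon)$.

For $y\in\mathbb B(x^*,\epsilon)$ and $z\in\mathcal X\cap\mathbb B(x^*,\epsilon)$ we have

$$\|r(y)-z\|\le(1+\kappa)\|y-z\|,\qquad v_T(r(y))\le v(z)+L(1+\kappa)\|y-z\|.$$

Consequently, with $K=(1+\kappa)(1+ML)+M$,

$$\|R_T(y)-z\|\le K\max\{\|y-z\|,v(z)\}.\tag{5.1}$$

Decrease $\epsilon$ so that $\varphi_S(\mathcal X\cap\mathbb B(x^*,\epsilon))$ contains no cube whenever $S$ is not free.

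*Step 2: a chain of pairs.* Let $N$ be as in Lemma 3. For $z\in\mathcal X$ put $\sigma=\max\{v(z),\|z-x^*\|\}$. Choose $\delta>0$ such that $\mathbb B(z,K^N\sigma)\subset\mathbb B(x^*,\epsilon)$ whenever $\|z-x^*\|\le\delta$. For such $z$ define

$$Y_i=\mathcal X\cap\mathbb B(z,K^i\sigma),\qquad Z_i=\mathcal X\cap\mathbb B(z,K^iv(z)),\qquad i=0,\dots,N.$$

If $T$ is free and $i<N$, then by (5.1) the map $(x,\theta)\mapsto R_T((1-\theta)x+\theta z)$ is a homotopy of maps of pairs

$$(A_T\cap Y_i,A_T\cap Z_i)\to(A_T\cap Y_{i+1},A_T\cap Z_{i+1}).$$

It joins the inclusion to the constant map with value $R_T(z)\in A_T\cap Z_{i+1}$. Hence free sets violate condition (a) of Lemma 3. All other sets violate (b), by the choice of $\epsilon$. It follows that $H_N(\mathcal C)\to H_0(\mathcal C)$ is zero.

*Step 3: conclusion.* Suppose that $\mathcal C\cap Z_N=\emptyset$. Then the constant function $1$ defines a class in $H_N(\mathcal C)$. Its restriction to $H_0(\mathcal C)$ is nonzero because $x^*\in\mathcal C\cap Y_0$, which contradicts Step 2. Therefore $\mathcal C$ meets $Z_N$, and

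$$d_{\mathcal C}(z)\le K^Nv(z)\le K^N\big(\|h(z)\|_1+\|g^+(z)\|_1\big).\qquad■$$

Although orthant normality is stated with convexified objects, it also yields the KKT condition in limiting form.

**Corollary 2** *Under the assumptions of Theorem 3, let $x^*$ be a local minimum of $(P)$. Then $x^*$ locally minimizes $f+L\gamma(\|h\|_1+\|g^+\|_1)$ over $\mathcal X$. Moreover, (1.1) holds with $\mu_0=1$ for some $\lambda$ and some $\mu\ge0$ with $\mu_jg_j(x^*)=0$ for all $j$.*

*Proof* Let $z\in\mathcal X$ be near $x^*$ and let $y$ be a projection of $z$ onto $\mathcal C$. Then

$$f(z)\ge f(y)-L\,d_{\mathcal C}(z)\ge f(x^*)-L\,d_{\mathcal C}(z),$$

and Theorem 3 gives the first assertion. This is Clarke's exact penalty argument [10]. The second assertion follows from Fermat's rule and the sum and chain rules for limiting subdifferentials [19, Chapter 10]. ■
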